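# Near-Sharp Limits on Mode Collapse for Amari α-Divergence Critics with Finitely Many Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Zhang and Wang (2026) estimate Amari α-divergences by maximizing $\mathbb E_P|f|^a-\mathbb E_Q|f|^b$ over the span of $D$ features, and use the same objective to train generators. We determine how much mode collapse such a linear critic can exclude. Fix $0<a<b$, and let $Q$ be a weighted atomic distribution chosen with knowledge of the features. In the worst case over $P$ and over bounded feature maps, the number of atoms needed to make the reported divergence at most $\varepsilon\in(0,1]$ is

$$\min\big\{D^{\max(1,a/2)}/\varepsilon,\ D^{\max(2,a/2)}\big\},$$

up to powers of $\log(eD/\varepsilon)$. Thus the usual $\varepsilon^{-2}$ cost of norm discretization falls to $\varepsilon^{-1}$, and then becomes polylogarithmic in $1/\varepsilon$. At $\varepsilon=0$ the count is $(\frac12+o(1))D^2$ if $a\le2\le b$. If $b<2$, it is unbounded already for three features. For $a>2$, bandlimited Random Fourier Features with a suitable window force $D^{a/2}$ atoms, up to logarithms, in every fixed input dimension.

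## 1. Introduction

A variational divergence estimator sees two distributions only through its critics. Wang et al. (2026) use critics that are linear in $D$ Random Fourier Features (RFF), together with a power-type objective and a scale-invariant post-processing step. They give sufficient feature budgets and sampling bounds of order $n^{-1/2}$. They also report better generated images when a neural critic is given a wider frequency window.

We study the limits of the linear design. How many atoms must a distribution $Q$ have before no critic in the span reports a divergence from $P$? The answer bounds the diversity that these critics can force on a generator. It also bounds how far sampling error can be reduced by choosing and weighting the sample.

The question is particular to the power objective, which compares an $L^a$ norm under $P$ with a stronger $L^b$ norm under $Q$. The gap between the norms absorbs discretization error, except for critics of nearly constant modulus. Those critics determine the dependence on the accuracy.

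The standard approach discretizes a single $L^p$ norm with $a\le p\le b$. It uses $\widetilde O(D^{\max(1,a/2)}\varepsilon^{-2})$ points, and recent work removes the logarithms at fixed $\varepsilon$. However, the factor $\varepsilon^{-2}$ is in general necessary for two-sided discretization. Our bounds therefore need a different argument. Appendix A gives the comparison.

**Contributions.** (i) For every $0<a<b$, we determine the worst-case number of atoms jointly in $D$ and $\varepsilon$, up to logarithms:

| Exponent | Number of atoms |
|---|---|
| $a\le2$ | $\min\{D/\varepsilon,\ D^2\}$ |
| $2<a<4$ | $\min\{D^{a/2}/\varepsilon,\ D^2\}$ |
| $a\ge4$ | $D^{a/2}$ |

(ii) We find the leading constant at $\varepsilon=0$ when $a\le2\le b$, and show that a factor $\log(1/\varepsilon)$ is necessary when $b<2$. (iii) We derive limits on feature budgets and sampling error. (iv) For $a>2$, we show that bandlimited RFF attain the exponent $a/2$.

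## 2. Background

### 2.1. Amari α-Divergence

Fix $0<a<b<\infty$ and set $\alpha=b/(b-a)>1$. The Amari divergence is

$$D_\alpha(P\|Q)=\frac{I_\alpha(P,Q)-1}{\alpha(\alpha-1)},\qquad I_\alpha(P,Q)=\int p^\alpha q^{1-\alpha}.$$

We write $\mu F=\int F\,d\mu$ and $\|f\|_{p,\mu}=(\mu|f|^p)^{1/p}$. Unless stated otherwise, the constants $c,C$ and those hidden in $\lesssim$ depend only on $a,b$.

### 2.2. Finite-Feature Critics

Let $V$ be a linear space of bounded measurable real functions on $\mathcal X$, with $\dim V\le D$. The span of $D$ RFF is one example. Let $\Gamma_V(P,Q)$ be the least $\Gamma\in[0,\infty]$ such that

$$\|f\|_{a,P}\le\Gamma\,\|f\|_{b,Q}\qquad\text{for all }f\in V. \tag{1}$$

Optimizing the amplitude of $f$ gives

$$\sup_{f\in V}\big(P|f|^a-Q|f|^b\big)=C_{a,b}\,\Gamma_V^{a\alpha},\qquad C_{a,b}=\tfrac{b-a}{b}\big(\tfrac ab\big)^{a/(b-a)}.$$

Hölder's inequality gives $\Gamma_V^{a\alpha}\le I_\alpha$, with equality if $(dP/dQ)^{1/(b-a)}\in V$. The *reported divergence* is therefore

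$$D_V(P\|Q)=\frac{\Gamma_V(P,Q)^{a\alpha}-1}{\alpha(\alpha-1)}.$$

Equations (5) and (12) of Wang et al. apply a further power $\alpha$. That normalization would change only constants below.

The quantity $D_V$ is attained by the best critic direction. A regularized or imperfectly optimized critic reports at most $D_V$, so a distribution that fools the best direction fools those critics too.

## 3. Method

**Definition 3.1.** Let $M(D,\varepsilon)$ be the least $n$ such that every triple $(\mathcal X,P,V)$ with $\dim V\le D$ admits a probability measure $Q$ with at most $n$ atoms and $\Gamma_V(P,Q)\le1+\varepsilon$.

We measure the distance of $f$ from unit modulus by $H(f^2-1)$, where

$$H(z)=z^2\quad(|z|\le1),\qquad H(z)=|z|^{a/2}\quad(|z|>1).$$

The gap between the two powers leaves room for a smooth function.

**Lemma 3.2** (Smooth interpolant). *There are $\eta\in(0,1)$ and $Y\in C^2([-1,\infty))$ such that, for all real $t$ and $z=t^2-1$,*

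$$|t|^a-1+\eta H(z)\le Y(z)\le\tfrac ab(|t|^b-1)-\eta H(z),\qquad |Y'(z)|\lesssim(1+|z|)^{a/2-1}.$$

Our goal is to find a sparse $Q$ satisfying

$$(P-Q)Y(g)\le\eta\,(P+Q)H(g)+C\varepsilon \tag{2}$$

for all $g=f^2-1$ with $f\in V$ and $P|f|^a=1$. Lemma 3.2 then gives

$$\tfrac ab(Q|f|^b-1)\ge QY(g)+\eta QH(g)\ge PY(g)-\eta PH(g)-C\varepsilon\ge-C\varepsilon.$$

Hence $\Gamma_V\le1+O(\varepsilon)$ for small $\varepsilon$.

We prove (2) in two ways. The first chains over $f$ and uses the fact that small $PH(g)$ gives small variance. This yields the factor $1/\varepsilon$.

The second chains over $g$, which lies in a space of dimension at most $D^2+1$, and cancels the linear part of $Y$ exactly. Global moment matching does not suffice for this argument, because $PH(g)$ need not control $P|g|$ when $a<2$. We instead match moments on every dyadic sublevel set of the sampling density. Each link of the chain is then linearized only where it is small.

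## 4. Theoretical Analysis

### 4.1. The Number of Atoms

Set $p_1=\max(1,a/2)$, $p_2=\max(2,a/2)$ and $L=\log(eD/\varepsilon)$.

**Theorem 4.1** (Matching bounds). *For all $0<a<b<\infty$, $D\ge1$ and $0<\varepsilon\le1$,*

$$c\min\Big\{\frac{D^{p_1}}{\varepsilon},\,D^{p_2}\Big\}\le M(D,\varepsilon)\le C\min\Big\{\frac{D^{p_1}L^{2p_1+3}}{\varepsilon},\,D^{p_2}L^{p_2+3}\Big\}.$$

The upper bounds are proved in Appendix C and the lower bound in Appendix D. The next three subsections state the tools for the upper bounds, with proofs in Appendix B.

It suffices to obtain $\Gamma_V\le1+O(\varepsilon)$ when $\varepsilon$ is a small power of two. By the preliminary sampling step in Appendix B.2, we may also assume

$$\mathcal X\text{ is finite and }\min_xP(x)\ge e^{-CL}. \tag{3}$$

In particular $|\mathcal X|\le e^{CL}$, and $\|f\|_\infty\le e^{CL}$ whenever $P|f|^a=1$. These conventions apply in Sections 4.2–4.4.

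### 4.2. One Sampling Density for All Scales

Let $\mathcal T=\{2^k:|k|\le k_0\}$, where $k_0=\lceil C_1L\rceil$ and $C_1$ is a large constant.

**Lemma 4.2** (Nested partitions). *Let $U$ be an $m$-dimensional function space. Let $G$ be even and continuous, with $G(1)=1$ and*

$$\lambda^\theta G(z)\le G(\lambda z)\le\lambda^qG(z)\qquad(\lambda\ge1),$$

*where $\theta>0$ and $q\ge2$. Put $\Lambda_0=C_{\theta,q}(mL^2)^{q/2}$. There is a density $\rho\ge\frac12$, with $P\rho=1$, having the following property.*

*Suppose $B\subset U$ and $S>0$ satisfy $PG(u)\le S$ and $\|G(u-u')\|_\infty\le2^{k_0-1}$ for all $u,u'\in B$. Then $B$ has nested partitions $(\mathcal P_\tau)_{\tau\in\mathcal T}$, trivial at the largest $\tau$, such that*

$$G(u-u')\le\tau\rho\ \text{ pointwise for }u,u'\text{ in one cell of }\mathcal P_\tau,\qquad \log|\mathcal P_\tau|\le\Lambda_0S/\tau.$$

*In particular, $\mathcal P_\tau$ is trivial when $\tau\ge2\Lambda_0S$.*

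### 4.3. Sampling with Exact Moments

The next lemma is a form of the sub-isotropic rounding of Bansal (2019).

**Lemma 4.3** (Balanced sampling). *Let $\rho>0$ satisfy $P\rho=1$, let $\mathcal W$ be a function space, and let $n\ge1$. There is a random nonnegative measure $Q$, with at most $n+2\dim\mathcal W+2$ atoms, that agrees with $P$ on $\mathcal W$. For each fixed $F$ and $u>0$, with probability at least $1-2e^{-u}$,*

$$|(P-Q)F|\lesssim\sqrt{\frac{u\,P(F^2/\rho)}{n}}+\frac{u\,\|F/\rho\|_\infty}{n}.$$

### 4.4. Error Telescoping with Clipped Increments

For $s\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots,2\}$, define

$$\mathcal F_s=\{f\in V:\ P|f|^a=1,\ PH(f^2-1)\le s\}.$$

These classes cover the unit sphere, since $H(f^2-1)\le1+|f|^a$. Put $\gamma=1/\max(2,a)$.

**Lemma 4.4** (Clipped chaining). *Let $\rho\ge\frac12$ satisfy $P\rho=1$, let $\mathcal W$ contain $1$ and $\rho$, and let $\Lambda\ge1$. For each $s$, suppose we have levels $\tau_j=2^j\tau_0$, $0\le j\le J$, with $J\lesssim L$ and $\tau_J\le\Lambda s$. Write $\nu_j=\tau_j\rho$. Suppose each $f\in\mathcal F_s$, with $g=f^2-1$, is assigned functions $F_0,\dots,F_J$ such that:*

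1. *$Y(g)-\sum_jF_j$ is within uniform distance $\varepsilon$ of $\mathcal W$;*
2. *$|F_j|\lesssim\nu_j^\gamma(\nu_j+H(g))^{1-\gamma}$ pointwise;*
3. *$P\big(\min(F_j^2,\nu_j^2)/\rho\big)\lesssim\tau_js$;*
4. *if $\tau_j>\varepsilon$, at most $\exp(\Lambda s/\tau_j)$ different functions $F_j$ occur as $f$ ranges over $\mathcal F_s$.*

*Then (2) holds for a probability measure with $O(L^3\Lambda+\dim\mathcal W)$ atoms.*

### 4.5. Zero Tolerance

Theorem 4.1 allows a polylogarithmic dependence on $1/\varepsilon$. Whether some such dependence is needed varies with the exponents.

**Theorem 4.5** (Exact domination).

*(a) If $a\le2\le b$, then $\binom D2+1\le M(D,0)\le\binom{D+1}2+1$.*

*(b) If $b<2$, then $M(3,\varepsilon)\ge c\log(1/\varepsilon)$. In particular, $M(3,0)=\infty$.*

The upper bound in (a) is classical. The proofs are in Appendix E. Part (a) covers the pair $(a,b)=(1.5,2)$ used in the experiments of Wang et al.

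## 5. Applications

### 5.1. Divergence Estimation

Suppose the two distributions coincide. Compute the first expectation exactly, and replace the second distribution by $n$ weighted points. Any positive reported divergence is then an error. Solving the bounds of Theorem 4.1 for $\varepsilon$ gives the following.

- If $D^{p_1}\le n\le cD^{p_2}$, some pair $(P,V)$ has error at least $cD^{p_1}/n$ for **every** choice of points and weights.
- If $n\ge CD^{p_1}\log^C(en)$, every pair $(P,V)$ has a choice with $D_V\le CD^{p_1}\log^C(en)/n$.
- If $n=tD^{p_2}$ with $t\ge C\log^C(eD)$, every pair has a choice with $D_V\le C\exp(-ct^c)$.

For $a<4$, optimal sampling therefore improves worst-case overestimation to the rate $1/n$, and no further until $n$ is of order $D^2$. Beyond that threshold, up to logarithms, it decays faster than every power of $n/D^2$.

### 5.2. Generative Modeling with RFF

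Suppose a feature space achieves $\Gamma_V>1+\varepsilon$ against every generator with $n$ atoms. Theorem 4.1 then requires

$$D\ge cL^{-C}\max\{(n\varepsilon)^{1/p_1},\ n^{1/p_2}\}.$$

This holds for every kernel and frequency window, and for features tailored to $P$.

The missed divergence can be finite and arbitrarily large. Let $P$ be nonatomic, take $Q$ from Theorem 4.1, and put $Q_\vartheta=\vartheta P+(1-\vartheta)Q$. Jensen's inequality shows that $\Gamma_V(P,Q_\vartheta)\le1+\varepsilon$, whereas $I_\alpha(P,Q_\vartheta)=\vartheta^{1-\alpha}$.

The order $\alpha$ fixes only the ratio $b/a$. Wang et al. recommend small exponents to reduce gradient variance. At fixed tolerance, a choice with $a\le2$ can enforce only about $D$ modes. Larger exponents can enforce more, even with bandlimited RFF.

**Proposition 5.1** (RFF attain the exponent). *Let $P$ be uniform on $\mathcal X=[0,1]^d$, and let $W\ge1$. Draw $\omega_1,\dots,\omega_D$ independently from a density $\lambda$ supported on $\{\|\omega\|\le W\}$ and at least $c_0W^{-d}$ there. Let $V$ be spanned by $\cos(\omega_j^\top x+\beta_j)$, with independent uniform phases $\beta_j$. Put $\ell=\log(eDW)$ and assume $D\ge C\ell$. With probability at least $1-1/D$, every $Q$ with at most $cW^d/\ell^{2d}$ atoms satisfies*

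$$\Gamma_V(P,Q)\ge c\sqrt{D/\ell}\;W^{-d/a}.$$

*Here the constants may also depend on $d$ and $c_0$.*

The proof is in Appendix F. For $a>2$ and large $D$, take $W^d$ to be a small multiple of $(D/\log D)^{a/2}$. Every generator with at most $cD^{a/2}/(\log D)^{a/2+2d}$ atoms then has $\Gamma_V>2$.

## 6. Conclusion

Up to logarithms, the worst-case number of atoms that fools a power-type linear critic is determined by $D$, $\varepsilon$ and the smaller exponent $a$. The divergence order affects the bounds of Theorem 4.1 only through their constants. We have not determined the optimal logarithmic factors, nor $M(D,0)$ for general $2<a<b$.

## References

- Andoni, A., Chen, J., Krauthgamer, R., Qin, B., Woodruff, D., and Zhang, Q. On sketching quadratic forms. *ITCS*, 2016.
- Arora, S., Ge, R., Liang, Y., Ma, T., and Zhang, Y. Generalization and equilibrium in generative adversarial nets. *ICML*, 2017.
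- Bansal, N. On a generalization of iterated and randomized rounding. *STOC*, 2019.
- Bansal, N. and Garg, S. Algorithmic discrepancy beyond partial coloring. *STOC*, 2017.
- Bartel, F. Required number of points in $L_2$ Marcinkiewicz–Zygmund inequalities. arXiv:2608.25886, 2026.
- Batson, J., Spielman, D., and Srivastava, N. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.
- Bayer, C. and Teichmann, J. The proof of Tchakaloff's theorem. *Proc. AMS*, 2006.
- Bourgain, J., Lindenstrauss, J., and Milman, V. Approximation of zonoids by zonotopes. *Acta Math.*, 1989.
- Calderbank, A., Cameron, P., Kantor, W., and Seidel, J. $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets. *Proc. LMS*, 1997.
- Dai, F. and Kosov, E. Empirical approximation of $L_p$ norms for $p\in(0,2)$. arXiv:2611.05930, 2026.
- Jambulapati, A., Lee, J., Liu, Y., and Sidford, A. Sparsifying generalized linear models. *STOC*, 2024.
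- Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.
- Li, Y. Optimal embeddings of constant-dimensional subspaces of $L^p$ into $\ell_p^N$. arXiv:2607.11747, 2026.
- Li, Y., Wang, R., and Woodruff, D. Tight bounds for the subspace sketch problem with applications. *SIAM J. Comput.*, 2021.
- Limonova, I., Malykhin, Yu., and Temlyakov, V. One-sided discretization inequalities and sampling recovery. arXiv:2402.00848, 2024.
- Pellegrino, D. and Teixeira, E. Sharp discretization of $L_p$ norms. arXiv:2611.40087, 2026.
- Reis, V. and Rothvoss, T. Linear-size $\ell_1$ sparsifiers. Preprint, 2026.
- Schechtman, G. More on embedding subspaces of $L_p$ in $\ell_r^n$. *Compositio Math.*, 1987.
- Wang, J., Zhang, F., and Wang, L. Scalable and stable estimation of Amari α-divergence using random Fourier features. *ICML*, 2026.

# Appendix: Related Work and Detailed Proofs

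## A. Extended Related Work

**Mode collapse.** Arora et al. (2017) showed that $\widetilde O(D/\varepsilon^2)$ samples fool bounded discriminators that are Lipschitz in $D$ parameters. Normalized critics in (1) have no uniform bound, and Theorem 4.1 shows that the linear dependence on $D$ fails when $a>2$.

**Two-sided discretization.** The line of work that includes Bourgain et al. (1989) discretizes $L^p$ norms with $\widetilde O(D^{\max(1,p/2)}\varepsilon^{-2})$ points; see the account in Jambulapati et al. (2024). At fixed $\varepsilon$, the logarithms were removed by Batson et al. (2012) for $p=2$, Reis and Rothvoss (2026) for $p=1$, Dai and Kosov (2026) for $p<2$, and Pellegrino and Teixeira (2026) for $p>2$. The last paper also preserves prescribed linear constraints. At fixed $\varepsilon$ these bounds are better than ours by logarithmic factors. Our improvement is polynomial in $1/\varepsilon$.

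This improvement is unavailable in the two-sided problem. For $p=2$, Bartel (2026) shows that the known trade-off between size and distortion is unavoidable. For non-even $p\ge1$, about $\varepsilon^{-2}$ points are needed once $D\gtrsim\log(1/\varepsilon)$ (Li et al., 2021). A power of $1/\varepsilon$ remains even in fixed dimension (Li, 2026). Exact moment matching gives $O(D^{2k})$ atoms in (1), but only if $[a,b]$ contains the even integer $2k$.

**One-sided discretization.** Inequality (1) is a weighted left discretization inequality in the terminology of Limonova et al. (2024), who allow a constant-factor or larger loss. Here the weights sum to one and the constant tends to one.

**Techniques.** Lemma 4.2 adapts the multiscale weights and iterated covering of Jambulapati et al. (2024), using a fixed point and allowing superquadratic growth. Lemma 4.3 follows Bansal (2019) and Bansal and Garg (2017). Truncating a chain by scale goes back to Bourgain et al. (1989). Appendix D.1 adapts the idea behind cut-sparsifier lower bounds (Andoni et al., 2016). Appendix D.3 uses nearly orthogonal vectors, as do Li et al. (2021). Graphs and tight frames also underlie Bartel's two-sided lower bounds.

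## B. Auxiliary Results for Sections 3 and 4

### B.1. Proof of Lemma 3.2

For $z\ge-1$, put $A(z)=(1+z)^{a/2}-1$ and $B(z)=\frac ab((1+z)^{b/2}-1)$. Strict convexity of $u\mapsto u^{b/a}$ shows that $B-A>0$ away from zero. The difference is of order $z^2$ near zero and of order $z^{b/2}$ at infinity. Hence $B-A\ge cH$.

The smooth function $\widetilde H(z)=z^2(1+z^2)^{a/4-1}$ is comparable to $H$. For small $c'$, the function $A+c'\widetilde H$ lies between $A+2\eta H$ and $B-2\eta H$ for some $\eta\in(0,1)$. Modify it on $[-1,-\frac12]$ by at most $\eta/4$ to make it $C^2$ up to the endpoint. Since $H\ge\frac14$ there, the result $Y$ has the stated properties. ∎

With $\kappa=Y'(0)$, we record the consequences

$$Y(0)=0,\qquad Y^2\lesssim H+H^2, \tag{4}$$

$$|Y'(z)-\kappa|\lesssim|z|,\qquad |Y(z)-\kappa z|\lesssim H(z)\qquad(|z|\le1). \tag{5}$$

### B.2. Reduction to (3)

This is the change-of-density argument of Schechtman (1987). Discard a null set so that every $f\in V$ with $P|f|^a=0$ vanishes identically. We may assume $V\ne\{0\}$.

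Choose a basis $(f_i)$ of maximal determinant in the unit ball of $\|\cdot\|_{a,P}$. By Cramer's rule, every member of the ball has coefficients in $[-1,1]$. It is therefore bounded by $F=\sum_i|f_i|$, and $PF^a\le D^{\max(1,a)}$.

Put $w=(1+F^a)/P(1+F^a)$. Sample $x_1,\dots,x_N$ independently from $wP$, and set $P_1=N^{-1}\sum_i\delta_{x_i}/w(x_i)$. The functions $1/w$ and $|f|^a/w$ are bounded by a polynomial in $D$. The latter is Hölder in the coefficients of $f$, with exponent $\min(1,a)$ and a polynomial constant.

Apply Hoeffding's inequality on a coefficient grid of size $e^{CDL}$. For some $N\le e^{CL}$, this gives a realization with $P_1(\mathcal X)\le1+\varepsilon$ and $P_1|f|^a\ge1-\varepsilon$ on the unit sphere. Add mass $\varepsilon/N$ at each sample point and normalize. The resulting measure $P'$ satisfies (3) and $\|f\|_{a,P}\le(1+C\varepsilon)\|f\|_{a,P'}$. ∎

### B.3. Proof of Lemma 4.2

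Given a density $\rho\ge\frac12$, let $\mu=\rho P$ and $r_\tau=G^{-1}(\tau\rho)>0$. Let $K_\tau$ be the sum of squares of an $L^2(\mu)$-orthonormal basis of $\{u/r_\tau:u\in U\}$. Then $\mu K_\tau=m$. Consequently,

$$\rho\longmapsto\frac12+\frac{\rho}{2m|\mathcal T|}\sum_{\tau\in\mathcal T}K_\tau$$

maps the compact convex set $\{\rho\ge\frac12,\ P\rho=1\}$ continuously into itself. Brouwer's theorem gives a fixed point. There, $K_\tau\le2m|\mathcal T|\lesssim mL$ for every $\tau$.

Start with the trivial partition at $\tau=2^{k_0}$. Suppose $\mathcal P_\tau$ has been constructed, and fix $u_0$ in one of its cells. For $u$ in that cell, $v=(u-u_0)/r_\tau$ satisfies $|v|\le1$. The upper growth condition gives $|v|^q\tau\rho\le G(u-u_0)$. Also $G(u-u_0)\le2^q(G(u)+G(u_0))$. Therefore

$$\mu v^2\le(\mu|v|^q)^{2/q}\lesssim(S/\tau)^{2/q}.$$

The dual Sudakov inequality (Ledoux and Talagrand, 1991, (3.15)) states that, for any norm and any $t>0$, the Euclidean unit ball is covered by $\exp(C(\mathbb E\|Z\|)^2/t^2)$ balls of radius $t$. Here $Z$ is a standard Gaussian vector. For the uniform norm on our space,

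$$(\mathbb E\|Z\|_\infty)^2\lesssim\|K_\tau\|_\infty\log(2|\mathcal X|)\lesssim mL^2.$$

The cell therefore splits into at most $\exp(CmL^2(S/\tau)^{2/q})$ pieces on which $\|v-v'\|_\infty\le2^{-1/\theta}$. On each piece, the lower growth condition gives $G(u-u')\le\tau\rho/2$. This defines $\mathcal P_{\tau/2}$.

Summing a geometric series gives $\log|\mathcal P_\tau|\lesssim mL^2(S/\tau)^{2/q}$. If $\mathcal P_\tau$ is nontrivial, this forces $\tau/S\lesssim(mL^2)^{q/2}$. In that case,

$$\log|\mathcal P_\tau|\lesssim\frac S\tau\,mL^2\Big(\frac\tau S\Big)^{1-2/q}\lesssim\frac S\tau(mL^2)^{q/2}.\qquad∎$$

### B.4. Proof of Lemma 4.3

Put $\pi_x=\min\{1,n\rho(x)P(x)\}$. We run a martingale $\xi\in[0,1]^{\mathcal X}$ from $\pi$ and output $Q(x)=P(x)\xi_x/\pi_x$. The walk preserves $\sum_x\xi_x$ and all integrals of functions in $\mathcal W$. These are $r=\dim\mathcal W+1$ linear constraints. A coordinate freezes when it reaches $0$ or $1$. We stop when at most $2r$ coordinates are fractional, which gives the stated support size.

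**Directions.** Suppose $k>2r$ coordinates are fractional. The admissible directions form a subspace $E\subset\mathbb R^k$ of dimension greater than $k/2$. We claim that some trace-one matrix $\Sigma\succeq0$ with range in $E$ satisfies $\Sigma\preceq2\operatorname{diag}\Sigma$.

Otherwise, the minimax theorem gives $A\succeq0$ with $\langle A,2\operatorname{diag}\Sigma-\Sigma\rangle<0$ for all such $\Sigma$. By compactness we may perturb $A$ to be positive definite. Then $u^\top Au>2u^\top(\operatorname{diag}A)u$ on $E\setminus\{0\}$. The correlation matrix of $A$ thus has more than $k/2$ eigenvalues above $2$. This contradicts its trace being $k$.

Take the step $\Delta=h\Sigma^{1/2}\sigma$, where $\sigma$ is a uniform sign vector. Choose $h$ maximal subject to $\xi+\Delta\in[0,1]^{\mathcal X}$ and $\|\Delta\|_1\le1$ for every $\sigma$. With conditional probability at least $2^{-|\mathcal X|}$, the step either freezes a coordinate or has $\|\Delta\|_1=1$. Both happen only finitely often, since bounded martingales converge. By the conditional Borel–Cantelli lemma, the walk stops almost surely.

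**Concentration.** For $\|v\|_\infty\le1/16$, define

$$\Psi(\xi)=\langle v,\xi-\pi\rangle+16\sum_xv_x^2\xi_x(1-\xi_x).$$

Its increment is $X-Z$, where $X=\sum_x\tilde v_x\Delta_x$ with $|\tilde v_x|\le2|v_x|$, and $Z=16\sum_xv_x^2\Delta_x^2$. We have $|X|\le\frac18$ and $0\le Z\le\frac1{16}$.

Conditionally on the past, symmetry gives $\mathbb EX=\mathbb EXZ=0$. The covariance bound gives $\mathbb EX^2\le\frac12\mathbb EZ$. Using $e^y\le1+y+y^2$ for $|y|\le1$,

$$\mathbb Ee^{X-Z}\le1-\mathbb EZ+\mathbb EX^2+\mathbb EZ^2\le1.$$

Thus $e^\Psi$ is a supermartingale. At termination,

$$\mathbb Ee^{\langle v,\xi-\pi\rangle}\le\exp\Big(16\sum_x\pi_xv_x^2\Big).$$

Take $v_x=tF(x)/(n\rho(x))$ where $\pi_x<1$, and $v_x=0$ elsewhere. Then

$$\mathbb Ee^{t(Q-P)F}\le\exp\big(16t^2P(F^2/\rho)/n\big)\qquad\text{for }|t|\le\frac{n}{16\|F/\rho\|_\infty}.$$

Chernoff's bound completes the proof. ∎

### B.5. Proof of Lemma 4.4

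Let $F_j^\flat$ be $F_j$ clipped to $[-K\nu_j,K\nu_j]$, for a large constant $K$. Wherever clipping occurs, condition 2 forces $\nu_j\le CH(g)/K$, and hence $|F_j|\lesssim\nu_j^\gamma H(g)^{1-\gamma}$. The $\nu_j$ grow geometrically, so pointwise

$$\sum_j|F_j-F_j^\flat|\le CK^{-\gamma}H(g)\le\tfrac\eta2H(g), \tag{6}$$

once $K$ is fixed large enough.

Draw $Q$ from Lemma 4.3. Then $Q1=Q\rho=1$. The levels with $\tau_j\le\varepsilon$ therefore contribute at most $4K\varepsilon$ to $\sum_j|(P-Q)F_j^\flat|$.

At the other levels, $\|F_j^\flat/\rho\|_\infty\lesssim\tau_j$, and condition 3 gives $P((F_j^\flat)^2/\rho)\lesssim\tau_js$. Apply Lemma 4.3 with $u=CL\Lambda s/\tau_j$. There are $O(L^2)$ pairs $(s,j)$, and $\Lambda s/\tau_j\ge1$. By condition 4 and a union bound, some realization satisfies

$$|(P-Q)F_j^\flat|\lesssim s\big(\sqrt{L\Lambda/n}+L\Lambda/n\big)$$

for all these functions simultaneously. Taking $n=C'L^3\Lambda$ makes the sum over $j$ at most $\eta s/4$.

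For a given $f$, choose the least admissible $s$. Then $s\le2PH(g)+\varepsilon$. Condition 1 and (6) give

$$(P-Q)Y(g)\le C\varepsilon+\tfrac\eta4s+\tfrac\eta2(P+Q)H(g),$$

which implies (2). ∎

## C. Proof of the Upper Bounds in Theorem 4.1

We verify Lemma 4.4 twice. In both cases, (3) supplies the uniform bound required by Lemma 4.2.

Both constructions use functions $g_{-1},\dots,g_J$ with $PH(g_j)\le s$. Write

$$h=\nu_j+H(g),\qquad \bar H=H(g_{j-1})+H(g_j).$$

To check condition 3, it suffices to prove

$$F_j^2\lesssim\nu_j\bar H\quad\text{wherever }\bar H\le\nu_j. \tag{7}$$

Indeed, (7) gives $\min(F_j^2,\nu_j^2)\lesssim\nu_j\bar H$ everywhere, and $P\bar H\le2s$.

### C.1. Chaining the Critic

Apply Lemma 4.2 with $U=V$, $G(t)=|t|^a$ and $q=2p_1$. Thus $\Lambda_0\lesssim(DL^2)^{p_1}$. For each $s$, partition $B=\mathcal F_s\cup\{0\}$ with $S=1$. Set $\tau_0=1$, and let $J\ge0$ be the first index at which the partition is trivial. Then $\tau_J\le4\Lambda_0$.

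For $f\in\mathcal F_s$, define a chain as follows.

- For $0\le j<J$, let $f_j\in\mathcal F_s$ be a fixed representative of the cell of $f$ in $\mathcal P_{\tau_j}$.
- Let $f_J$ be the constant function $1$.
- Choose $f_{-1}$ from a net of $\mathcal F_s$ so that $\|f-f_{-1}\|_\infty\le1$ and $\|Y(f^2-1)-Y(f_{-1}^2-1)\|_\infty\le\varepsilon$. By (3) and a volume estimate, a net of size $e^{CDL}$ suffices.

Put $g_j=f_j^2-1$, $F_j=Y(g_{j-1})-Y(g_j)$ and $\mathcal W=\operatorname{span}\{1,\rho\}$. Condition 1 follows by telescoping.

For $j\ge1$, the function $F_j$ is determined by a cell of $\mathcal P_{\tau_{j-1}}$. The function $F_0$ is determined by a net point and a cell of $\mathcal P_1$. Since $s\ge\varepsilon$, condition 4 and the bound $\tau_J\le\Lambda s$ hold with $\Lambda=C(DL^2)^{p_1}/\varepsilon$.

Every $\nu_j$ is at least $\frac12$, so (4) gives (7).

For condition 2, note that $f_{j-1}$ and $f_j$ are pointwise within $C\nu_j^{1/a}$ of $f$. At $j=J$ this uses $|f|^a\le\nu_J$, which holds because $0\in B$. Also $|f|^a\lesssim1+H(g)$. Thus $(1+|t|)^a\lesssim h$ for $t$ between $f_{j-1}$ and $f_j$.

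The derivative of $t\mapsto Y(t^2-1)$ is $O((1+|t|)^{a-1})$. Therefore $|F_j|\lesssim\nu_j$ if $a\le1$, and $|F_j|\lesssim\nu_j^{1/a}h^{1-1/a}$ if $a>1$. Both bounds imply condition 2, because $\nu_j\le h$ and $\gamma\le1/a$.

Lemma 4.4 gives $O(D^{p_1}L^{2p_1+3}/\varepsilon)$ atoms. ∎

### C.2. Chaining the Square of the Critic

Let $U$ be spanned by $1$ and all products of two members of $V$. Then $\dim U\le D^2+1$. Apply Lemma 4.2 with $G=H$ and $q=p_2$, so that $\Lambda_0\lesssim(DL)^{p_2}$.

For each $s$, partition $B=\{f^2-1:f\in\mathcal F_s\}\cup\{0\}$ with $S=s$. Set $\tau_0=\varepsilon$, and let $J\ge0$ be the first index at which the partition is trivial. Then $\tau_J\le4\Lambda_0s$.

Let $g_{-1}=g$. For $j\ge0$, let $g_j$ be a fixed representative of the cell of $g$ in $\mathcal P_{\tau_j}$, with $g_J=0$. Define

$$F_j=Y(g_{j-1})-Y(g_j)-\kappa\,\mathbf 1_{\{\nu_j\le1\}}(g_{j-1}-g_j),$$

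$$\mathcal W=\operatorname{span}\big(\{1,\rho\}\cup\{u\,\mathbf 1_{\{\tau\rho\le1\}}:u\in U,\ \tau\in\mathcal T\}\big).$$

Then $\dim\mathcal W\lesssim D^2L$ and $Y(g)-\sum_jF_j\in\mathcal W$, which gives condition 1. For $j\ge1$, the function $F_j$ is determined by a cell of $\mathcal P_{\tau_{j-1}}$. Condition 4 therefore holds with $\Lambda=4\Lambda_0$.

For (7), consider a point where $\bar H\le\nu_j$. If $\nu_j>1$, use (4). If $\nu_j\le1$, then $|g_{j-1}|,|g_j|\le1$, and (5) gives $|F_j|\lesssim\bar H\le\sqrt{\nu_j\bar H}$.

It remains to check condition 2. Fix a point, write $\nu=\nu_j$, and let $I\subset[-1,\infty)$ be the interval between the values of $g_{j-1}$ and $g_j$. The functions $g,g_{j-1},g_j$ lie in one cell of $\mathcal P_{\tau_j}$. Hence $H(|I|)\le\nu$ and $H(z)\lesssim h$ on $I$.

*Case $\nu\le1$.* Here $|I|\le\sqrt\nu$ and $|F_j|\le\sqrt\nu\,\sup_I|Y'-\kappa|$. For $|z|\le1$, (5) gives

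$$\sqrt\nu\,|Y'(z)-\kappa|\lesssim\sqrt{\nu h}\le\nu^\gamma h^{1-\gamma}.$$

For $z>1$, we have $\sqrt\nu\le\nu^\gamma$ and

$$|Y'(z)-\kappa|\lesssim1+H(z)^{1-2/a}\lesssim H(z)^{1-\gamma}\lesssim h^{1-\gamma}.$$

*Case $\nu>1$.* Here $|I|\le\nu^{2/a}$ and $|F_j|\lesssim\int_I(1+|z|)^{a/2-1}dz$. If $a\le2$, the integral is $O(|I|^{a/2})=O(\nu)$. If $a>2$, it is $O(\nu^{2/a}h^{1-2/a})$. Both are $O(\nu^\gamma h^{1-\gamma})$.

Lemma 4.4 gives $O(D^{p_2}L^{p_2+3})$ atoms. ∎

## D. Proof of the Lower Bound in Theorem 4.1

Taking $V$ to be all functions on $D$ points shows that $M(D,\varepsilon)\ge D$. This settles bounded $D$, so assume that $D$ is large.

We use the following consequence of Taylor's theorem. It holds uniformly over probability measures $\mu$ and functions with $\|u\|_\infty\le\frac12$:

$$\log\|1+u\|_{p,\mu}=\mu u+O_p(\|u\|_\infty^2). \tag{8}$$

### D.1. The Range $a\le2$

Let $l=\lfloor D/2\rfloor$ and $1\le k\le l$. Let $P$ be uniform on $[k]\times[l]$, and let $V$ consist of the functions $f(i,j)=u_i+v_j$.

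Suppose $Q$ has at most $kl/2$ atoms, and put $\delta=P-Q$. If $Q$ misses $m_j\le k$ points in column $j$, then

$$\sum_j\Big(\sum_i\delta_{ij}^2\Big)^{1/2}\ge\sum_j\frac{\sqrt{m_j}}{kl}\ge\sum_j\frac{m_j}{k^{3/2}l}\ge\frac1{2\sqrt k}.$$

By Khintchine's inequality, there are signs $\sigma_i,\sigma'_j$ with $\sum_{i,j}\delta_{ij}\sigma_i\sigma'_j\ge c/\sqrt k$.

For $0<t\le\frac12$, the critic $f(i,j)=\sigma_i+t\sigma'_j$ has modulus $1+t\sigma_i\sigma'_j$. By (8),

$$\log\Gamma_V\ge ct/\sqrt k-Ct^2.$$

Optimizing $t$ gives $\log\Gamma_V\ge c_1/k$. Take $k=\min\{l,\lfloor c_1/(2\varepsilon)\rfloor\}$. If $k\ge1$, then $\Gamma_V>1+\varepsilon$, and so $M(D,\varepsilon)\gtrsim\min\{D/\varepsilon,D^2\}$. If $k=0$, the same conclusion follows from $M\ge D$.

### D.2. The Range $2<a\le4$

Choose a power of four $k$ with $D/4<k\le D$. The space $\mathbb R^k$ contains $k/2+1$ orthonormal bases such that vectors in different bases have inner product $\pm k^{-1/2}$ (Calderbank et al., 1997). Let $P$ be uniform on the union of $r\le k/2$ of these bases, and let $V$ be the linear functionals.

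Suppose $Q$ misses a point $x$. The critic $f=\sqrt k\,\langle x,\cdot\rangle$ has modulus at most one on the support of $Q$. On the other hand,

$$P|f|^a=1+\frac{k^{a/2}-k}{rk}\ge1+c\,\frac{k^{a/2-1}}r.$$

Take $r=\min\{k/2,\lfloor c'k^{a/2-1}/\varepsilon\rfloor\}$ with $c'$ small. This is positive for large $D$, and it gives $\Gamma_V>1+\varepsilon$. Hence all $rk\gtrsim\min\{D^{a/2}/\varepsilon,D^2\}$ points are needed.

### D.3. The Range $a>4$

Let $P$ be uniform on $\mathbb Z_2^t$, and put $N=2^t$. Draw independent uniform characters $\chi_1,\dots,\chi_D$. Let $V$ be their span, and set $K=D^{-1/2}\sum_j\chi_j$.

For $z\ne0$, the values $\chi_j(z)$ are independent uniform signs, so $\mathbb E|K(z)|^b\le C$. Fix a realization with $\sum_{z\ne0}|K(z)|^b\le CN$.

Each translate $f_x=K(x+\cdot)$ belongs to $V$ and satisfies $P|f_x|^a\ge D^{a/2}/N$. Suppose $Q$ has at most $N/2$ atoms. Averaging over $x$ outside its support gives some $x$ with $Q|f_x|^b\le2C$. Thus $\Gamma_V\gtrsim\sqrt D\,N^{-1/a}$.

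This exceeds $2$ when $N$ is the largest power of two below a small multiple of $D^{a/2}$. Hence $M(D,\varepsilon)\ge M(D,1)\gtrsim D^{a/2}$. ∎

## E. Proof of Theorem 4.5

**Part (a).** The Richter–Tchakaloff theorem states that integration of an $m$-dimensional space of integrable functions is reproduced by a positive measure with at most $m$ atoms (see Bayer and Teichmann, 2006). Apply it to the span of $1$ and the products of two members of $V$. The resulting probability measure has at most $\binom{D+1}2+1$ atoms, and

$$\|f\|_{a,P}\le\|f\|_{2,P}=\|f\|_{2,Q}\le\|f\|_{b,Q}.$$

For the lower bound, let $V$ be the linear functionals on $\{\pm1\}^D$. Suppose $\Gamma_V(P,Q)\le1$. Apply (8) to $|x_i+tx_j|=1+tx_ix_j$ for small $t$ of both signs. This gives $Q(x_ix_j)=P(x_ix_j)$ for all $i<j$.

As $P$ varies, these moment vectors cover a neighborhood of zero in $\mathbb R^{\binom D2}$: use the densities $1+\sum_{i<j}c_{ij}x_ix_j$. The moment vectors of probability measures with at most $\binom D2$ atoms lie in finitely many proper affine subspaces. Choose $P$ whose moment vector lies outside them.

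**Part (b).** Fix $r\in(b,2)$ and a large constant $K$. Put $J=\lfloor\log(1/\varepsilon)/(4\log K)\rfloor$, which we may assume is positive. Let

$$\mathcal X=\{0\}\cup\{\pm K^i:1\le i\le J\},\qquad V=\operatorname{span}\{1,x,|x|^r\}.$$

Give each of $\pm K^i$ the $P$-mass $K^{-ri}/2$, and put the remaining mass at zero. Then $P|x|^r=J$.

Suppose $Q$ has $n$ atoms and $\Gamma_V\le1+\varepsilon$. Set $m_i=K^{ri}Q(|x|=K^i)$. Since $\varepsilon\le K^{-4J}$ and $|x|^r\le K^{2J}$, applying (8) to $1-K^{-4J}|x|^r$ gives

$$\sum_im_i=Q|x|^r\le J+C. \tag{9}$$

Let $\varphi_p(u)=\frac12(|1+u|^p+|1-u|^p)-1$. For $p<2$ we have $|\varphi_p(u)|\lesssim\min(u^2,|u|^p)$. Fix $T\ge1$, depending only on $a$, such that $\varphi_a\ge2$ on $[T,\infty)$.

For $1\le j\le J$, consider the critics $f_\pm=1\pm TK^{-j}x$. If $K$ is large enough,

$$P|f_\pm|^a-1=\sum_iK^{-ri}\varphi_a(TK^{i-j})\ge K^{-rj}\Big(2-CT^2\sum_{h\ge1}K^{-(2-r)h}\Big)\ge K^{-rj}.$$

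It follows that $Q|f_\pm|^b\ge(1+K^{-rj})(1+\varepsilon)^{-b}\ge1+K^{-rj}/2$. Average over the two signs and put $\delta=\min(2-r,r-b)$. Then

$$\tfrac12\le K^{rj}\,Q\varphi_b(TK^{-j}x)\lesssim\sum_im_iK^{-\delta|i-j|}.$$

Take square roots and sum over $j$. At most $n$ of the $m_i$ are nonzero, so (9) and Cauchy–Schwarz give

$$J\lesssim\sum_i\sqrt{m_i}\lesssim\sqrt{nJ}.$$

Therefore $n\gtrsim J$. ∎

## F. Proof of Proposition 5.1

Choose an even bounded probability density $\phi$, supported in the unit ball, whose Fourier transform satisfies $|\widehat\phi(z)|\le Ce^{-c\sqrt{\|z\|}}$. A product of rescaled bumps $e^{-1/(1-t^2)}$ has this property. Note that $\widehat\phi(z)\ge\cos1>\frac12$ for $\|z\|\le1$.

The coefficients $c_j=W^{-d}\phi(\omega_j/W)/\lambda(\omega_j)$ are bounded. For $x\in\mathcal X$, define $f_x\in V$ by

$$f_x(y)=\frac2{\sqrt D}\sum_{j=1}^Dc_j\cos(\omega_j^\top x+\beta_j)\cos(\omega_j^\top y+\beta_j).$$

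Its expectation is $\sqrt D\,\widehat\phi(W(x-y))$. Both $f_x(y)$ and its expectation are $CW\sqrt D$-Lipschitz in $(x,y)$. Apply Hoeffding's inequality on a grid of mesh $1/(W\sqrt D)$. With probability at least $1-1/D$,

$$\sup_{x,y}\big|f_x(y)-\sqrt D\,\widehat\phi(W(x-y))\big|\le C\sqrt\ell.$$

Suppose $Q$ has at most $cW^d/\ell^{2d}$ atoms. By comparing volumes, some $x\in\mathcal X$ is at distance at least $C\ell^2/W$ from all of them. The decay of $\widehat\phi$ then gives $|f_x|\le C\sqrt\ell$ on the support of $Q$.

Since $D\ge C\ell$, we also have $f_x\ge\sqrt D/4$ within distance $1/W$ of $x$. That set has $P$-mass at least $cW^{-d}$. Consequently,

$$\Gamma_V(P,Q)\ge\frac{\|f_x\|_{a,P}}{\|f_x\|_{b,Q}}\ge c\sqrt{D/\ell}\;W^{-d/a}.\qquad∎$$
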